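\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\R}{\mathbb{R}}
\newcommand{\K}{\mathcal{K}}
\newcommand{\I}{\mathcal{I}}
\newcommand{\W}{\mathcal{W}}
\newcommand{\Core}{\mathcal{C}}
\newcommand{\Sol}{\mathcal{S}}
\newcommand{\Ker}{\mathrm{Ker}}
\newcommand{\one}{\mathbf{1}}
\DeclareMathOperator{\conv}{conv}
\DeclareMathOperator{\vol}{vol}

\title{Exact weak solutions of incomplete cooperative games}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Suppose that a cooperative game with $n\ge3$ players is known only on the singletons and the grand coalition, and that its surplus is positive. We determine exactly which payoff vectors the Shapley value, the $\tau$-value, the nucleolus, the (pre)kernel, the core and the Weber set can produce when the game is superadditive, convex, $m$-monotone or positive. This sharpens, and in part corrects, a comparison of these sets with the imputation set due to \v{C}ern\'y.

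For superadditive games, nonnegative shares $x_1,\dots,x_n$ of the surplus that sum to one come from a Shapley value if and only if $\sum_{i<j}\min(x_i,x_j)\ge1/2$. For every class between the positive 2-additive games and the convex games, the Shapley value, the $\tau$-value and the nucleolus each produce exactly the divisions in which no share exceeds $1/2$. When all coalitions of size at most $k\le n-2$ are known as well, we determine the possible Shapley values of $(k+1)$-monotone games and show that, for $k\ge2$, this order of monotonicity cannot be lowered.
\end{abstract}

\section{Introduction}

A cooperative game with $n$ players is specified by exponentially many numbers, and in practice only a few of them can be measured. The theory of incomplete games, developed by Willson~\cite{Willson} and by Masuya and Inuiguchi~\cite{MI}, asks what those few numbers imply. \v{C}ern\'y~\cite{Cerny} proposed to apply a solution concept to every game of a given class that agrees with the data, and to call the union of the results the \emph{weak solution}. It is the smallest set that is certain to contain the true solution.

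The main result of~\cite{Cerny} concerns \emph{minimal} incomplete games, where only the singletons and the grand coalition are known. It records how each weak solution compares with the imputation set. For positive extensions, the weak Shapley value, $\tau$-value and nucleolus are shown to be proper subsets of it. For convex extensions they are stated to equal it, and for superadditive extensions the weak Shapley value is stated to contain it. The paper asks at which order of monotonicity the approximations become nontrivial, whether 2-additivity helps for the core, how to measure the strength of an approximation, and what happens when all small coalitions are known.

In this text, we replace the comparisons by exact descriptions. Let $n\ge3$, let the surplus $v(N)-\sum_iv(i)$ be positive, and describe an imputation by the shares $x_i\ge0$, $\sum_ix_i=1$, in which it divides the surplus. Our principal result (Theorem~\ref{thm:shapley}) is that the weak Shapley value of the superadditive extensions is the polytope given by
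\begin{equation}\label{eq:main}
\sum_{i<j}\min(x_i,x_j)\ge\frac12 .
\end{equation}
It rests on a new sharp inequality for the Shapley value of a monotone game. For convex extensions, the weak Shapley value, $\tau$-value, nucleolus and (pre)kernel are all given by $\max_ix_i\le1/2$, and they do not shrink further even for positive 2-additive extensions (Theorems~\ref{thm:shapley}, \ref{thm:tau} and~\ref{thm:nucleolus}). These findings contradict the statements on convex and superadditive extensions quoted above, and Remark~\ref{rem:error} locates the error. We also settle the question on the core (Theorem~\ref{thm:core}) and compute the volumes of the weak solutions (Theorem~\ref{thm:volume}). When all coalitions of size at most $k\le n-2$ are known, we determine the weak Shapley value and the weak core of $m$-monotone extensions for every $m\ge k+1$ (Theorem~\ref{thm:small}). The 1-convex extensions, an auxiliary class in~\cite{Cerny}, are not treated.

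The closest earlier results are the following. The positive extensions of a minimal game and their solutions were studied in~\cite{MI}. For that class, our descriptions of the weak Shapley value and $\tau$-value follow quickly from the formulas in~\cite[Lemmas 19 and 23]{Cerny}, so for these two values the contribution lies in the larger classes. Plischke et al.~\cite{Plischke} bound the Shapley value of one player in positive games arising in sensitivity analysis. Wu et al.~\cite{Wu} give exact one-player ranges for the dual class of coverage functions, including a bound of the kind that Theorem~\ref{thm:small} gives for positive games, and also one-player bounds under diminishing returns. Kurz~\cite{Kurz} proved that a player who is not a dictator has Shapley--Shubik index at most $(n-1)/n$. Inequality~\eqref{eq:main} extends this bound to a description of the whole convex hull of the indices of non-dictatorial games (Corollary~\ref{cor:simple}). Superadditive games with unknown large coalitions appear in~\cite{MI2}, and weak solutions of player-centered games in~\cite{CG}.

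Sections~\ref{sec2} and~\ref{sec3} fix the notation for complete and incomplete games. Section~\ref{sec4} contains the results, and Section~\ref{sec5} lists what remains open.

\section{Complete cooperative games}\label{sec2}

For general background we refer to~\cite{Grabisch,PS}. A \emph{game} on $N=\{1,\dots,n\}$ is a function $w\colon2^N\to\R$ with $w(\emptyset)=0$. We write $i$ for $\{i\}$, $[k]$ for $\{1,\dots,k\}$ and $x(S)$ for $\sum_{i\in S}x_i$. The indicator vector of $S$ is $\one_S$, and $e_i=\one_{\{i\}}$. A game is \emph{monotone} if $w(S)\le w(T)$ whenever $S\subseteq T$. Its \emph{core} $\Core(w)$ consists of the vectors $x$ with $x(N)=w(N)$ and $x(S)\ge w(S)$ for all $S$.

For disjoint coalitions $S$ and $T$, put
\[
\delta_Tw(S)=\sum_{U\subseteq T}(-1)^{|T\setminus U|}\,w(S\cup U).
\]
The numbers $d_w(T)=\delta_Tw(\emptyset)$ are the \emph{dividends} of $w$. We have $w=\sum_{T\ne\emptyset}d_w(T)u_T$, where the unanimity game $u_T$ equals $1$ on supersets of $T$ and $0$ elsewhere. Consequently $\delta_Tw(S)=\sum_{T\subseteq U\subseteq S\cup T}d_w(U)$.

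\begin{definition}
The game $w$ is
\begin{enumerate}
\item \emph{zero-monotone} (class $Z^n$) if $w(S\cup i)\ge w(S)+w(i)$ for $i\notin S$;
\item \emph{superadditive} ($S^n$) if $w(S\cup T)\ge w(S)+w(T)$ for disjoint $S,T$;
\item \emph{totally balanced} ($B^n$) if its restriction to every nonempty coalition has a nonempty core;
\item \emph{exact} ($E^n$) if for every $S$ some $x\in\Core(w)$ satisfies $x(S)=w(S)$;
\item \emph{convex} ($C^n$) if $w(S\cup T)+w(S\cap T)\ge w(S)+w(T)$ for all $S,T$;
\item \emph{$m$-monotone} ($M^n_m$, $2\le m\le n$) if $\delta_Tw(S)\ge0$ whenever $2\le|T|\le m$;
\item \emph{positive} ($P^n$) if $d_w(T)\ge0$ whenever $|T|\ge2$;
\item \emph{positive 2-additive} ($A^n$) if it is positive and $d_w(T)=0$ whenever $|T|\ge3$.
\end{enumerate}
\end{definition}

Item 6 is the characterisation of Chateauneuf and Jaffray~\cite{CJ}. In~\cite{Cerny}, positivity also requires $w(i)\ge0$. Singleton values will always be known, so this only restricts the data and has no effect on the results. It is standard that
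\[
A^n\subseteq P^n=M^n_n\subseteq\dots\subseteq M^n_2=C^n\subseteq E^n\subseteq B^n\subseteq S^n\subseteq Z^n .
\]

\subsection{Solution concepts and payoff vectors}

The \emph{imputation set} $\I(w)$ consists of the vectors $x$ with $x(N)=w(N)$ and $x_i\ge w(i)$ for all $i$. Each ordering of the players defines a \emph{marginal vector}, which pays player $i$ the amount $w(S\cup i)-w(S)$, where $S$ is the set of predecessors of $i$. The \emph{Weber set} $\W(w)$ is the convex hull of the marginal vectors. The \emph{Shapley value}~\cite{Shapley53} is their average,
\[
\phi_i(w)=\sum_{S\subseteq N\setminus i}\gamma_{|S|}\bigl(w(S\cup i)-w(S)\bigr),\qquad \gamma_s=\frac{s!\,(n-s-1)!}{n!}.
\]
It is linear in $w$, and $\phi(u_T)=\one_T/|T|$.

The \emph{upper} and \emph{lower vectors} are given by $b_i=w(N)-w(N\setminus i)$ and $a_i=\max_{S\ni i}\bigl(w(S)-b(S\setminus i)\bigr)$. If $a\le b$ and $a(N)\le w(N)\le b(N)$, the \emph{$\tau$-value} $\tau(w)$ is the point of the segment $[a,b]$ with coordinate sum $w(N)$~\cite{Tijs}. It is an imputation because $a_i\ge w(i)$. Every core vector $y$ satisfies $a\le y\le b$, so $\tau(w)$ is defined whenever the core is nonempty.

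The \emph{excess} of $S$ at $x$ is $w(S)-x(S)$. Let $s_{ij}(x)$ be the largest excess of a coalition that contains $i$ but not $j$. The \emph{prekernel} $\Ker^*(w)$ consists of the vectors with $x(N)=w(N)$ and $s_{ij}(x)=s_{ji}(x)$ for all $i\ne j$. The \emph{kernel} $\Ker(w)$ consists of the imputations for which $s_{ij}(x)>s_{ji}(x)$ implies $x_j=w(j)$. The \emph{nucleolus} $\eta(w)$ is the imputation whose non-increasingly ordered list of excesses is lexicographically smallest.

\begin{theorem}[\cite{Shapley71,Schmeidler,MPS}; see also \cite{Grabisch,PS}]\label{thm:known}
Let $w$ be a game.
\begin{enumerate}
\item We have $\Core(w)\subseteq\W(w)$, with equality if $w$ is convex.
\item If $\Core(w)\neq\emptyset$, then $\eta(w)\in\Core(w)$.
\item If $w$ is zero-monotone, then $\eta(w)\in\Ker(w)=\Ker^*(w)$.
\item If $w$ is convex, then $\Ker(w)=\Ker^*(w)=\{\eta(w)\}$.
\end{enumerate}
\end{theorem}

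\section{Incomplete cooperative games}\label{sec3}

\begin{definition}
An \emph{incomplete game} $(N,\K,v)$ consists of a family $\K\subseteq2^N$ containing $\emptyset$ and a function $v\colon\K\to\R$ with $v(\emptyset)=0$. For a class $C$ of games, a \emph{$C$-extension} is a game $w\in C$ that agrees with $v$ on $\K$. The incomplete game is \emph{minimal} if $\K$ consists of $\emptyset$, $N$ and the singletons.
\end{definition}

The \emph{surplus} of a minimal incomplete game is $\Delta=v(N)-\sum_iv(i)$. If $\Delta<0$, there is no zero-monotone extension, and if $\Delta=0$, the only one is additive. We therefore study $\Delta>0$. Define
\begin{align*}
X&=\{x\in\R^n_+\mid x(N)=1\},\\
H_q&=\{x\in X\mid x_i\le1/q\text{ for all }i\}\qquad(q=2,\dots,n),\\
G&=\{x\in X\mid g(x)\ge1/2\},\qquad\text{where } g(x)=\textstyle\sum_{i<j}\min(x_i,x_j).
\end{align*}
On $X$ we have $\sum_{i<j}|x_i-x_j|=n-1-2g(x)$, so $G$ is defined by an upper bound on the Gini coefficient. For $Y\subseteq X$, let
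\[
I(Y)=\{(v(i)+\Delta x_i)_{i\in N}\mid x\in Y\}.
\]
In particular, $I(X)$ is the imputation set $\I(v)$ common to all extensions.

\subsection{Sets of $C$-extensions}

Call a game \emph{normalised} if it is $0$ on singletons and $1$ on $N$. For each class named in Section~\ref{sec2}, the map $w\mapsto\hat w$ with
\[
\hat w(S)=\frac{w(S)-\sum_{i\in S}v(i)}{\Delta}
\]
is a bijection from the extensions in that class to the normalised games in that class. All our solution concepts commute with positive scaling and with the addition of additive games. It therefore suffices to find the solutions of normalised games and then apply $I$. A normalised zero-monotone game is monotone, so its marginal vectors lie in $X$.

One family of games plays a central role. For $i\in N$ and nonempty $A\subseteq N\setminus i$, let $z_{i,A}(S)=1$ if $i\in S$ and $S\cap A\neq\emptyset$, and $z_{i,A}(S)=0$ otherwise.

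\begin{lemma}\label{lem:z}
The game $z_{i,A}$ is normalised and totally balanced. Its Shapley value is
\[
p^{i,A}=\frac{|A|}{|A|+1}\,e_i+\frac{1}{|A|(|A|+1)}\,\one_A .
\]
\end{lemma}

\begin{proof}
The vector $z_{i,A}(S)e_i$, restricted to $S$, lies in the core of the subgame on $S$. A player $j\in A$ has marginal contribution $1$ exactly when $i$ comes first and $j$ second among the members of $A\cup i$. This has probability $1/(|A|(|A|+1))$. Players outside $A\cup i$ receive nothing, and $i$ receives the remainder.
\end{proof}

\begin{remark}\label{rem:error}
The games $z_{i,N\setminus i}$ are the normalisations of the games $v^i$ that Lemma~12 of~\cite{Cerny} states to be convex. For $n\ge3$ they are not: if $i,j,l$ are distinct, then $\{i,j\}$, $\{i,l\}$ and $\{i,j,l\}$ have worth $1$, while $\{i\}$ has worth $0$. Also, the Shapley value of $i$ is $(n-1)/n$, not $1$ as computed in the proof of Lemma~16 there. As our results show, Theorems 18(2), 18(3), 22(2) and 26(2) of~\cite{Cerny} fail for $n\ge3$ and $\Delta>0$. None of our proofs relies on~\cite{Cerny}.
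\end{remark}

\begin{lemma}\label{lem:polytopes}
We have $H_q=\conv\{\one_T/q\mid |T|=q\}$ and $G=\conv\{p^{i,A}\mid i\in N,\ \emptyset\ne A\subseteq N\setminus i\}$.
\end{lemma}

\begin{proof}
A vertex of $H_q$ has at most one coordinate strictly between $0$ and $1/q$. Since the coordinates sum to $1$, it has none. This gives the first formula.

The function $g$ is concave, and $g(p^{i,A})=\binom{|A|+1}{2}/(|A|(|A|+1))=1/2$. Hence $G$ contains the stated convex hull. For the converse, by symmetry it suffices to consider points of
\[
X^{\downarrow}=\{x\in X\mid x_1\ge\dots\ge x_n\}.
\]
This is the simplex with vertices $c^t=\one_{[t]}/t$ for $t=1,\dots,n$. On it, $g(x)=\sum_j(j-1)x_j$ is linear, and $g(c^t)=(t-1)/2$. So $c^1$ is the only vertex outside $G$. It follows that $G\cap X^\downarrow$ is the convex hull of $c^2,\dots,c^n$ and of the points at which $g=1/2$ on the edges $[c^1,c^t]$. These points are
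\begin{equation}\label{eq:edge}
c^1+\frac{c^t-c^1}{t-1}=p^{1,\{2,\dots,t\}},\qquad t=2,\dots,n .
\end{equation}
Finally, for $t\ge2$ the point $c^t$ is the average of the points $p^{i,[t]\setminus i}$ over $i\in[t]$.
\end{proof}

\section{Approximations of solution concepts}\label{sec4}

\begin{definition}[\cite{Cerny}]
Given an incomplete game, a class $C$ and a solution concept $\Sol$, the \emph{weak solution} $\cup\Sol(C)$ is the union of the sets $\Sol(w)$ over all $C$-extensions $w$. An extension whose $\tau$-value is undefined contributes nothing to $\cup\tau(C)$.
\end{definition}

Table~\ref{tab} collects our results for minimal incomplete games. A weak solution can only grow with the class. To determine it for all classes between two given ones, we thus prove an upper bound for the larger class and attain it within the smaller one.

\begin{table}[ht]
\centering
\caption{Weak solutions of a minimal incomplete game with $n\ge3$ and $\Delta>0$}\label{tab}
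\medskip
\renewcommand{\arraystretch}{1.25}
\begin{tabular}{|c|c|c|c|c|}
\hline
$\cup$ & $\phi$ & $\tau$ & $\eta$, $\Ker$, $\Ker^*$ & $\Core$, $\W$\\
\hline
$Z^n$, $S^n$, $B^n$ & $I(G)$ & $\I(v)$ & $\I(v)$ & $\I(v)$\\
\hline
$C^n$, $M^n_m$ & $I(H_2)$ & $I(H_2)$ & $I(H_2)$ & $\I(v)$\\
\hline
$P^n$, $A^n$ & $I(H_2)$ & $I(H_2)$ & $I(H_2)$ & $\I(v)$\\
\hline
\end{tabular}
\end{table}

\subsection{The Shapley value}

We start with the key inequality. Minimal games need only the case $k=1$, but the general case has the same proof. The idea is to redirect each chain of coalitions so that it passes through $[k]$, and then to count how often each marginal contribution is used, as in canonical path arguments~\cite{JS}.

\begin{lemma}\label{lem:rank}
For every monotone game $w$ and every $1\le k\le n-1$,
\[
\sum_{j=k+1}^{n}\binom{j-1}{k}\phi_j(w)\ \ge\ \frac{w(N)-w([k])}{k+1}.
\]
\end{lemma}

\begin{proof}
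For $|S|\ge k$, let $L(S)$ be the set of the $k$ smallest elements of $S$, and put
\[
R(S)=[k]\cup\bigl(S\setminus L(S)\bigr).
\]
All elements of $S\setminus L(S)$ exceed $k$, so $|R(S)|=|S|$. Moreover, $R(S)=[k]$ if $|S|=k$, and $R(N)=N$.

Let $S_0\subset S_1\subset\dots\subset S_n$ be the initial segments of an ordering of the players. The differences $w(R(S_{s+1}))-w(R(S_s))$ for $k\le s<n$ sum to $w(N)-w([k])$. A given step from $S$ to $S\cup p$ occurs in a fraction $\gamma_{|S|}$ of all orderings. Averaging over the orderings therefore gives
\begin{equation}\label{eq:telescope}
w(N)-w([k])=\sum_{|S|\ge k}\ \sum_{p\notin S}\gamma_{|S|}\bigl(w(R(S\cup p))-w(R(S))\bigr).
\end{equation}

Consider a pair $(S,p)$ in this sum. Put $D=L(S)\cup p$, $j=\max D$ and $T=R(S)$. As $|D|=k+1$, we have $j\ge k+1$. The $k$ smallest elements of $S\cup p$ all lie in $D$, so $L(S\cup p)=D\setminus j$. Since $S\cup p$ is the disjoint union of $D$ and $S\setminus L(S)$, it follows that
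\[
j\notin T\qquad\text{and}\qquad R(S\cup p)=T\cup j .
\]
The term of $(S,p)$ in~\eqref{eq:telescope} thus equals $\gamma_{|T|}\bigl(w(T\cup j)-w(T)\bigr)$.

Now fix $T$ and $j$. A pair $(S,p)$ that leads to them is determined by $D$ and $p$, because $S=(T\setminus[k])\cup(D\setminus p)$. There are at most $\binom{j-1}{k}$ choices for $D$, whose largest element is $j$, and $k+1$ choices for $p\in D$. All marginal contributions are nonnegative, so~\eqref{eq:telescope} yields
\[
w(N)-w([k])\le\sum_{j=k+1}^n(k+1)\binom{j-1}{k}\sum_{T\subseteq N\setminus j}\gamma_{|T|}\bigl(w(T\cup j)-w(T)\bigr).
\]
The inner sum is $\phi_j(w)$.
\end{proof}

The lemma holds for every labelling of the players. Labelling them so that $\phi_1(w)\ge\dots\ge\phi_n(w)$ gives, for every monotone game,
\begin{equation}\label{eq:gini}
\sum_{|T|=k+1}\ \min_{i\in T}\phi_i(w)\ \ge\ \frac{w(N)-\max_{|S|=k}w(S)}{k+1}.
\end{equation}
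Equality holds for the unanimity game of any $k+1$ players. Exact games satisfy a further bound.

\begin{lemma}\label{lem:exact}
If $w$ is normalised and exact, then $\phi(w)\in H_2$.
\end{lemma}

\begin{proof}
Fix $i$ and choose $y\in\Core(w)$ with $y_i=w(i)=0$. For $S\subseteq N\setminus i$, we have
\[
0\le w(S\cup i)-w(S)\le w(S\cup i)\le y(S).
\]
In a uniformly random ordering, every other player precedes $i$ with probability $1/2$. Hence $0\le\phi_i(w)\le y(N\setminus i)/2=1/2$.
\end{proof}

\begin{theorem}\label{thm:shapley}
Let $(N,\K,v)$ be a minimal incomplete game with $n\ge3$ and $\Delta>0$. Then
\begin{enumerate}
\item $\cup\phi(C)=I(G)$ whenever $B^n\subseteq C\subseteq Z^n$, in particular for $C=S^n$;
\item $\cup\phi(C)=I(H_2)$ whenever $A^n\subseteq C\subseteq E^n$, in particular for $C=C^n$, $M^n_m$ and $P^n$.
\end{enumerate}
\end{theorem}

\begin{proof}
If $w\in Z^n$ is normalised, then $\phi(w)\in X$, and~\eqref{eq:gini} with $k=1$ gives $g(\phi(w))\ge1/2$. Conversely, by Lemma~\ref{lem:polytopes}, every $x\in G$ is a convex combination of the points $p^{i,A}$. By Lemma~\ref{lem:z}, the same combination of the games $z_{i,A}$ is normalised and totally balanced, and its Shapley value is $x$. This proves the first assertion.

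The upper bound in the second assertion is Lemma~\ref{lem:exact}. Given $x\in H_2$, use Lemma~\ref{lem:polytopes} to write $x=\sum_{|T|=2}\lambda_T\one_T/2$ as a convex combination, and put
\begin{equation}\label{eq:wx}
w^x=\sum_{|T|=2}\lambda_Tu_T .
\end{equation}
This is a normalised game in $A^n$ with $\phi(w^x)=x$.
\end{proof}

The polytope $G$ also has a meaning for voting. A \emph{simple game} is a monotone game with values in $\{0,1\}$ and $w(N)=1$. It is \emph{dictatorial} if it equals $u_{\{i\}}$ for some $i$.

\begin{corollary}\label{cor:simple}
For $n\ge3$, the convex hull of the Shapley values of all non-dictatorial simple games is $G$.
\end{corollary}

\begin{proof}
The games $z_{i,A}$ are simple and non-dictatorial, so the hull contains $G$. Let $w$ be a non-dictatorial simple game. Its dual $w^*(S)=1-w(N\setminus S)$ is simple and has the same Shapley value, as one sees by reversing the orderings. If $w(i)=1$ and $w^*(j)=1$, then $w(N\setminus j)=0$, which forces $i=j$ and $w=u_{\{i\}}$. So one of $w$ and $w^*$ vanishes on all singletons, and~\eqref{eq:gini} with $k=1$ shows that $\phi(w)\in G$.
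\end{proof}

\subsection{The $\tau$-value}

For $x\in X$, let $w_x(S)=x(S)$ if $|S|\ge2$, and $w_x(S)=0$ otherwise. These games are taken from~\cite{Cerny}. They need not be convex, but the following weaker property suffices.

\begin{lemma}\label{lem:point}
Let $n\ge3$ and $x\in X$. The game $w_x$ is normalised and totally balanced, and $\tau(w_x)=\eta(w_x)=x$.
\end{lemma}

\begin{proof}
For $|S|\ge2$, the restriction of $x$ to $S$ lies in the core of the subgame on $S$. Since $n\ge3$, the upper vector of $w_x$ is $x$, and its coordinates sum to $w_x(N)$. Thus $\tau(w_x)=x$. Every core vector is bounded by the upper vector, so $\Core(w_x)=\{x\}$. Theorem~\ref{thm:known}.2 gives $\eta(w_x)=x$.
\end{proof}

\begin{theorem}\label{thm:tau}
Let $(N,\K,v)$ be a minimal incomplete game with $n\ge3$ and $\Delta>0$. Then
\begin{enumerate}
\item $\cup\tau(C)=\I(v)$ whenever $B^n\subseteq C\subseteq Z^n$;
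\item $\cup\tau(C)=I(H_2)$ whenever $A^n\subseteq C\subseteq E^n$.
\end{enumerate}
\end{theorem}

\begin{proof}
The first assertion follows from Lemma~\ref{lem:point}, since every $\tau$-value is an imputation.

Let $w$ be normalised and exact. Fix $i$ and choose $y\in\Core(w)$ with $y_i=0$. From $0\le a_i\le y_i$ we get $a_i=0$. This holds for every $i$, so $\tau(w)=b/b(N)$. Furthermore,
\[
b(N\setminus i)\ge y(N\setminus i)=1\ge1-w(N\setminus i)=b_i ,
\]
and hence $\tau_i(w)\le1/2$. Conversely, for $x\in H_2$, the game $w^x$ in~\eqref{eq:wx} is exact and has upper vector $2x$. Its $\tau$-value is therefore $x$.
\end{proof}

\subsection{The nucleolus and the (pre)kernel}

The nucleolus obeys the same bound of one half on convex games, for a different reason.

\begin{lemma}\label{lem:nucleolus}
If $w$ is normalised and convex, then $\eta(w)\in H_2$.
\end{lemma}

\begin{proof}
By Theorem~\ref{thm:known}, the vector $x=\eta(w)$ lies in the core and in the prekernel. The function $f(S)=x(S)-w(S)$ is nonnegative and submodular, so
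\begin{equation}\label{eq:intersection}
f(S\cap T)\le f(S)+f(T)-f(S\cup T)\le f(S)+f(T).
\end{equation}
Fix $i$. For each $j\ne i$, let $S_j$ be a coalition attaining $s_{ij}(x)$. The coalition $\{j\}$ is admissible in the definition of $s_{ji}(x)$, so
\[
f(S_j)=-s_{ij}(x)=-s_{ji}(x)\le f(\{j\})=x_j .
\]
Each $S_j$ contains $i$ and omits $j$, so these coalitions intersect in $\{i\}$. Repeated use of~\eqref{eq:intersection} gives
\[
x_i=f(\{i\})\le\sum_{j\ne i}f(S_j)\le\sum_{j\ne i}x_j=1-x_i .\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:nucleolus}
Let $(N,\K,v)$ be a minimal incomplete game with $n\ge3$ and $\Delta>0$. Then
\begin{enumerate}
\item $\cup\eta(C)=\cup\Ker(C)=\cup\Ker^*(C)=\I(v)$ whenever $B^n\subseteq C\subseteq Z^n$;
\item $\cup\eta(C)=\cup\Ker(C)=\cup\Ker^*(C)=I(H_2)$ whenever $A^n\subseteq C\subseteq C^n$.
\end{enumerate}
\end{theorem}

\begin{proof}
For a zero-monotone game, Theorem~\ref{thm:known}.3 gives $\eta(w)\in\Ker(w)=\Ker^*(w)\subseteq\I(w)$. Together with Lemma~\ref{lem:point}, this proves the first assertion.

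For convex games the three concepts coincide, and Lemma~\ref{lem:nucleolus} gives the upper bound. For the converse we use the known coincidence of the nucleolus and the Shapley value on $A^n$~\cite{DP}, whose proof is short. Let $x\in H_2$. In the game $w^x$ of~\eqref{eq:wx}, the excess of $S$ at $x$ is $-\frac12\sum_{|T\cap S|=1}\lambda_T$, which is also the excess of $N\setminus S$. Hence $s_{ij}(x)=s_{ji}(x)$ for all $i\ne j$, and $x$ is the unique point of $\Ker^*(w^x)$.
\end{proof}

\begin{remark}\label{rem:exact}
Unlike Theorems~\ref{thm:shapley}.2 and~\ref{thm:tau}.2, the second assertion does not extend to exact games when $n\ge8$. Let $P=\{2,3,4,5\}$ and $Q=\{6,7,8\}$, and consider the four vectors $\one_P/4$ and $(3e_1+e_q)/4$ for $q\in Q$. Let $w(S)$ be the least amount that any of them assigns to $S$. All four lie in the core, so $w$ is exact, and it is normalised.

A core vector $x$ vanishes outside $[8]$. It also satisfies $x(Q\cup p)=1/4$ for each $p\in P$, because $Q\cup p$ and its complement have worths $1/4$ and $3/4$. Hence $x$ is the convex combination of the four vectors with weights $4x_2,4x_6,4x_7,4x_8$. Let $\beta$ be the least of these weights. A coalition on which the four vectors agree has excess $0$ throughout the core. Every other coalition has excess at most $-\beta/4$ at $x$, with equality for one of $\{2\},\{6\},\{7\},\{8\}$. The nucleolus therefore maximises $\beta$. All its weights equal $1/4$, and $\eta_1(w)=9/16>1/2$.
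\end{remark}

\subsection{The core and the Weber set}

It was asked in~\cite{Cerny} whether restricting to positive 2-additive extensions shrinks the weak core. It does not.

\begin{theorem}\label{thm:core}
Let $(N,\K,v)$ be a minimal incomplete game with $n\ge3$ and $\Delta>0$. Then $\cup\Core(C)=\cup\W(C)=\I(v)$ whenever $A^n\subseteq C\subseteq Z^n$.
\end{theorem}

\begin{proof}
For a normalised $w\in Z^n$, we have $\Core(w)\subseteq\W(w)\subseteq X$. Given $x\in X$, choose for each $i$ a pair $T_i$ containing $i$. The game $w=\sum_ix_iu_{T_i}$ is normalised and lies in $A^n$. Since $u_{T_i}(S)=1$ implies $i\in S$, we have $w(S)\le x(S)$ for all $S$. Thus $x\in\Core(w)$.
\end{proof}

\subsection{The strength of the approximations}

Volume is one of the measures of strength suggested in~\cite{Cerny}. The exact descriptions allow us to compute it. Let $\vol$ denote $(n-1)$-dimensional volume.

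\begin{theorem}\label{thm:volume}
For a minimal incomplete game with $n\ge3$ and $\Delta>0$,
\[
\frac{\vol I(G)}{\vol\I(v)}=1-\frac1{(n-1)!},\qquad\frac{\vol I(H_2)}{\vol\I(v)}=1-\frac{n}{2^{n-1}} .
\]
\end{theorem}

\begin{proof}
By~\eqref{eq:edge}, the closure of $X^\downarrow\setminus G$ is the simplex obtained from $X^\downarrow$ by scaling each edge $[c^1,c^t]$ towards $c^1$ by the factor $1/(t-1)$. Its relative volume is $\prod_{t=2}^n(t-1)^{-1}=1/(n-1)!$, and the same holds for every other ordering of the coordinates. The set $X\setminus H_2$ is the disjoint union of the $n$ sets $\{x\in X\mid x_i>1/2\}$. The closure of each is a copy of $X$ scaled by $1/2$.
\end{proof}

\subsection{Games with known small coalitions}

We now turn to the family
\[
\K_k=\{S\subseteq N\mid |S|\le k\}\cup\{N\},\qquad1\le k\le n-2 .
\]
The known values of $(N,\K_k,v)$ determine the dividends $d_v(T)$ for $|T|\le k$. Put
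\[
v_0=\sum_{1\le|T|\le k}d_v(T)u_T,\qquad\Delta_k=v(N)-v_0(N).
\]
The extensions are exactly the games $v_0+r$, where $r(N)=\Delta_k$ and $r$ vanishes on all coalitions of size at most $k$.

\begin{lemma}\label{lem:residual}
Let $r$ vanish on all coalitions of size at most $k$, and suppose that $\delta_Tr\ge0$ whenever $|T|=k+1$. Then $r$ is monotone and convex, and $0\le\phi_i(r)\le r(N)/(k+1)$ for all $i$.
\end{lemma}

\begin{proof}
For $|T|\le k$ we have $\delta_Tr(\emptyset)=0$, and $\delta_Tr(S\cup p)-\delta_Tr(S)=\delta_{T\cup p}r(S)$ for $p\notin S\cup T$. Downward induction on $|T|$ shows that $\delta_Tr\ge0$ for all $|T|\le k+1$. In particular, $r$ is nonnegative, monotone and convex, and $\phi(r)\ge0$.

Fix $i$ and consider the polynomial
\[
F(t)=\sum_{S\subseteq N\setminus i}t^{|S|}(1-t)^{n-1-|S|}\,r(S\cup i).
\]
It is the restriction to the diagonal of the multilinear extension~\cite{Owen} of $S\mapsto r(S\cup i)$. On the unit cube, the mixed partial derivative of that extension with respect to a set $T$ of distinct variables is an average of numbers $\delta_Tr(S\cup i)$. Derivatives with a repeated variable vanish. Hence $F^{(k+1)}\ge0$ on $[0,1]$, and $F^{(k)}$ is nondecreasing there.

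The terms of $F$ with $|S|<k$ are zero, so $F$ is divisible by $t^k$. Taylor's formula gives, for $t\in[0,1]$,
\[
F(t)=t^k\int_0^1\frac{(1-u)^{k-1}}{(k-1)!}F^{(k)}(tu)\,du\ \le\ t^kF(1)=t^kr(N).
\]
Since $\gamma_s=\int_0^1t^s(1-t)^{n-1-s}\,dt$ and $r\ge0$, we conclude that
\[
\phi_i(r)\le\sum_{S\subseteq N\setminus i}\gamma_{|S|}\,r(S\cup i)=\int_0^1F(t)\,dt\le\frac{r(N)}{k+1}.\qedhere
\]
\end{proof}

\begin{theorem}\label{thm:small}
Let $1\le k\le n-2$ and $k+1\le m\le n$. The incomplete game $(N,\K_k,v)$ has an $m$-monotone extension if and only if $\Delta_k\ge0$ and $d_v(T)\ge0$ for $2\le|T|\le k$. In that case,
\begin{enumerate}
\item $\cup\phi(M^n_m)=\phi(v_0)+\Delta_kH_{k+1}$;
\item $\cup\Core(M^n_m)=\cup\W(M^n_m)=\Core(v_0)+\Delta_kX$;
\item if $k\ge2$ and $\Delta_k>0$, then $\cup\phi(M^n_k)\supsetneq\phi(v_0)+\Delta_kH_{k+1}$.
\end{enumerate}
\end{theorem}

\begin{proof}
Let $w=v_0+r$ be an $m$-monotone extension. For $2\le|T|\le k$, we have $d_v(T)=\delta_Tw(\emptyset)\ge0$, so $v_0$ is positive. For $|T|=k+1$, we have $\delta_Tv_0=0$, so $\delta_Tr=\delta_Tw\ge0$. Lemma~\ref{lem:residual} now gives $\Delta_k\ge0$ and $\phi(w)\in\phi(v_0)+\Delta_kH_{k+1}$. Each marginal vector of $w$ is the sum of a marginal vector of the convex game $v_0$ and one of the monotone game $r$. Hence $\Core(w)\subseteq\W(w)\subseteq\Core(v_0)+\Delta_kX$.

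Conversely, suppose that the stated conditions hold. For any convex weights $\lambda_T$, the game
\[
v_0+\Delta_k\sum_{|T|=k+1}\lambda_Tu_T
\]
is a positive extension. By Lemma~\ref{lem:polytopes}, the Shapley values of these games fill $\phi(v_0)+\Delta_kH_{k+1}$. Given $y\in\Core(v_0)$ and $x\in X$, choose for each $i$ a coalition $T_i\ni i$ of size $k+1$. Then $y+\Delta_kx$ lies in the core of $v_0+\Delta_k\sum_ix_iu_{T_i}$. This proves the criterion and the first two assertions.

For the third, let $h(0)=0$ and $h(s)=\binom{s-1}{k-1}$ for $s\ge1$. Define
\[
\rho(S)=\begin{cases}h(|S|-1)/h(n-1)&\text{if }1\in S,\\0&\text{otherwise.}\end{cases}
\]
Then $\rho(N)=1$, and $\rho$ vanishes on coalitions of size at most $k$. The sequence $h$ has generating function $(z/(1-z))^k$. For $0\le q\le k$, its $q$-th forward difference thus has generating function $(z/(1-z))^{k-q}$ and is nonnegative. Each $\delta_T\rho(S)$ is either zero or a positive multiple of a forward difference of $h$ of order $|T|$ or $|T|-1$. So $\rho$ is $k$-monotone, and $v_0+\Delta_k\rho$ is a $k$-monotone extension. However,
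\[
\phi_1(\rho)=\frac1n\sum_{s=1}^{n-1}\frac{h(s)}{h(n-1)}=\frac1n\cdot\frac{\binom{n-1}{k}}{\binom{n-2}{k-1}}=\frac{n-1}{nk}>\frac1{k+1},
\]
because $n>k+1$. Since $M^n_{k+1}\subseteq M^n_k$, the inclusion holds and is strict.
\end{proof}

\section{Conclusion}\label{sec5}

For minimal incomplete games with at least three players and positive surplus, the weak solutions of superadditive, convex, $m$-monotone and positive extensions are now known exactly for all seven solution concepts in Table~\ref{tab}. Superadditivity already confines the Shapley value to a proper subset of the imputation set. Convexity limits every player to half of the surplus under the Shapley value, the $\tau$-value and the nucleolus, and higher orders of monotonicity add nothing. For the Shapley value, they start to matter only when more coalitions are known: on $\K_k$, the weak solution stops shrinking at order $k+1$.

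Three problems remain open. The first is to describe the weak Shapley value of superadditive extensions on $\K_k$ for $k\ge2$. There, inequality~\eqref{eq:gini}, applied after subtracting the singleton values, gives a necessary condition, but we do not have a full description. The second is the weak nucleolus on $\K_k$ for $k\ge2$, where the decomposition $w=v_0+r$ is of less use because the nucleolus is not additive. The third is the weak nucleolus of the exact extensions of a minimal game, which by Remark~\ref{rem:exact} is strictly larger than that of the convex extensions when $n\ge8$.

\begin{thebibliography}{99}

\bibitem{Cerny} M.~\v{C}ern\'y. Approximations of solution concepts of cooperative games. arXiv:2212.04748, 2022.

\bibitem{CG} M.~\v{C}ern\'y and M.~Grabisch. Player-centered incomplete cooperative games. arXiv:2303.17033, 2023.

\bibitem{CJ} A.~Chateauneuf and J.-Y.~Jaffray. Some characterizations of lower probabilities and other monotone capacities through the use of M\"obius inversion. \emph{Mathematical Social Sciences} 17:263--283, 1989.

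\bibitem{DP} X.~Deng and C.~H.~Papadimitriou. On the complexity of cooperative solution concepts. \emph{Mathematics of Operations Research} 19:257--266, 1994.

\bibitem{Grabisch} M.~Grabisch. \emph{Set Functions, Games and Capacities in Decision Making}. Springer, 2016.

\bibitem{JS} M.~Jerrum and A.~Sinclair. Approximating the permanent. \emph{SIAM Journal on Computing} 18:1149--1178, 1989.

\bibitem{Kurz} S.~Kurz. The power of the largest player. arXiv:1803.04625, 2018.

\bibitem{MPS} M.~Maschler, B.~Peleg and L.~S.~Shapley. The kernel and bargaining set for convex games. \emph{International Journal of Game Theory} 1:73--93, 1971.

\bibitem{MI2} S.~Masuya and M.~Inuiguchi. Cooperative games with unknown values of large coalitions and their Shapley values (in Japanese). \emph{RIMS K\^oky\^uroku} 1734, 2011.

\bibitem{MI} S.~Masuya and M.~Inuiguchi. A fundamental study for partially defined cooperative games. \emph{Fuzzy Optimization and Decision Making} 15:281--306, 2016.

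\bibitem{Owen} G.~Owen. Multilinear extensions of games. \emph{Management Science} 18:P64--P79, 1972.

\bibitem{PS} B.~Peleg and P.~Sudh\"olter. \emph{Introduction to the Theory of Cooperative Games}, 2nd edition. Springer, 2007.

\bibitem{Plischke} E.~Plischke, G.~Rabitti and E.~Borgonovo. Computing Shapley effects for sensitivity analysis. \emph{SIAM/ASA Journal on Uncertainty Quantification} 9:1411--1437, 2021.

\bibitem{Schmeidler} D.~Schmeidler. The nucleolus of a characteristic function game. \emph{SIAM Journal on Applied Mathematics} 17:1163--1170, 1969.

\bibitem{Shapley53} L.~S.~Shapley. A value for $n$-person games. In \emph{Contributions to the Theory of Games II}, pages 307--317. Princeton University Press, 1953.

\bibitem{Shapley71} L.~S.~Shapley. Cores of convex games. \emph{International Journal of Game Theory} 1:11--26, 1971.

\bibitem{Tijs} S.~H.~Tijs. Bounds for the core and the $\tau$-value. In \emph{Game Theory and Mathematical Economics}, pages 123--132. North-Holland, 1981.

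\bibitem{Willson} S.~J.~Willson. A value for partially defined cooperative games. \emph{International Journal of Game Theory} 21:371--384, 1993.

\bibitem{Wu} J.~Wu et al. Bounding Shapley shares in redundant teams by solo, removal and half-team trials. arXiv:2604.14386, 2026.

\end{thebibliography}

\end{document}
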